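# Optimal bias exponents for nuclear-norm approximation in multi-task learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distributed algorithms of Mateos-Núñez and Cortés (2015) replace the nuclear norm by a smooth approximation that keeps an auxiliary matrix at a margin $\delta$ from singularity. We determine how far this moves the solution and how much a different approximation can gain. For unconstrained convex quadratic losses with a bounded solution set, $d\ge3$ features and at least $2d$ tasks, the worst-case order of the bias as $\delta\to0$ is exactly $\delta^{2/(3(2^{d-1}-1))}$. Among all orthogonally invariant barriers and convex smoothings, the best worst-case order is exactly $\delta^{2^{2-d}}$. A shifted log-determinant barrier attains it, and a single instance rules out anything better, even for approximations tuned to that instance. We also construct matrix completion problems with small integer data on which the original approximation misses the exact solution by a constant in an unobserved entry, for all margins from inverse polynomial down to doubly exponentially small in $d$.

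*Keywords:* Multi-task learning; nuclear norm; smoothing; lower bounds; matrix completion

## 1. INTRODUCTION

The variational form of the nuclear norm lets a network of agents learn related tasks by agreeing on one $d\times d$ matrix $D$. Low-rank solutions make this matrix singular. Mateos-Núñez and Cortés (2015) therefore add the barrier $\epsilon\operatorname{trace}(D^{-1})$, which enforces $D\succeq\sqrt\epsilon\,\mathrm I$, and both of their dynamics target the minimizer $W_\epsilon$ of the modified problem. The distance from $W_\epsilon$ to the original solutions, which we call the *bias*, is not reduced by further iterations. They do not estimate it, and they propose other barriers, such as the log-determinant, for future study. This paper finds the worst-case order of the bias and the limit to which a change of barrier can improve it.

*Literature review:* The barrier comes from Argyriou et al. (2008), who prove that limit points of the perturbed minimizers are optimal. Smoothing is usually assessed by its error in objective value (Nesterov, 2005), which here is $O(d\sqrt\epsilon)$. Recent work studies the smoothing bias of the nuclear norm along a line of matrices (Wang et al., 2026) and convergence rates of reweighted least squares for nuclear-norm minimization (Kümmerle et al., 2026). Zhou and So (2017) prove a Lipschitz error bound under strict complementarity and show that it can fail otherwise.

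The closest quantitative results concern semidefinite programs. Sturm (2000) proves a Hölder error bound and shows its sharpness by a chain of squaring constraints. Our examples adapt that chain. Tanigawa (2017) shows that positive semidefinite completion can require linearly many facial reduction steps, building on the stress matrices of Connelly and Gortler (2015). We borrow this viewpoint in Section 6. For central paths of order $n$, the distance to the solution set is $O(\mu^{2^{1-n}})$ (Mohammad-Nezhad and Terlaky, 2020), and exponentially small exponents occur (de Klerk, 2002, Example 3.3); see also (Sremac et al., 2021; Basu and Mohammad-Nezhad, 2022). These results do not settle our question. A sharp error bound says that some nearly optimal point is far from the solutions, but a well-chosen smoothing might avoid all such points.

*Statement of contributions:* Let $d\ge3$ and $q:=2^{d-1}$. For unconstrained convex quadratic losses with a nonempty bounded solution set, we prove the following.

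- The bias of the inverse barrier is $O(\epsilon^{1/(3(q-1))})$, and this order is attained with $2d$ tasks (Theorems 4.1 and 5.1). In terms of the margin $\delta=\sqrt\epsilon$, the exponent is $2/(3(q-1))$.
- The barrier $-\delta^2\log\det(D-\delta\mathrm I)$ has bias $O(\delta^{2/q})$ (Theorem 4.2). This is twice the exponent obtained by applying Sturm's bound to its residual.
- On one fixed instance, every orthogonally invariant barrier with margin $\delta\le1$, convex or not, has bias at least $c\,\delta^{2/q}$. So does every orthogonally invariant convex regularizer with $\delta^{-1}$-Lipschitz gradient (Theorem 5.1).

The original exponent can thus be improved by exactly the factor $3(q-1)/q$. The constants in these statements depend on the instance. Theorem 6.1 gives a lower bound with absolute constants for the inverse barrier in matrix completion.

## 2. PRELIMINARIES

*Notational conventions.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. The space of symmetric $d\times d$ matrices is $\mathbb S^d$. We set $E_{kk}=e_ke_k^\top$ and $a\circ b=(ab^\top+ba^\top)/2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the instance.

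*Subgradients of the nuclear norm.* The usual description by singular vectors is equivalent to
$$
Y\in\partial\|W\|_*\iff YY^\top\preceq\mathrm I\ \text{ and }\ W=DY\ \text{ for some } D\succeq0 \text{ with } D(\mathrm I-YY^\top)=0. \tag{1}
$$
In this case $D=\sqrt{WW^\top}$.

*Facial reduction.* Let $\mathcal L\subseteq\mathbb S^d$ be an affine space with $\mathcal F=\{D\in\mathcal L:D\succeq0\}\ne\emptyset$. A step of facial reduction picks a matrix orthogonal to all elements of $\mathcal L$ whose compression to the current subspace, initially $\mathbb R^d$, is positive semidefinite and nonzero. It then passes to the kernel of that compression.

Let $k\le d-1$ be the least number of steps needed to reach the span of the ranges of the matrices in $\mathcal F$, with $k=0$ if $\mathcal F=\{0\}$. Sturm (2000, Theorem 3.3) proves that, on bounded sets of matrices $D\succeq0$,
$$
\operatorname{dist}(D,\mathcal F)\lesssim\operatorname{dist}(D,\mathcal L)^{2^{-k}}. \tag{2}
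$$
Suppose all matrices in $\mathcal F$ vanish on a subspace of dimension $j<d$ with orthogonal projector $\Pi$. Applying (2) to $(\mathrm I-\Pi)D(\mathrm I-\Pi)$ on the complementary subspace gives
$$
\operatorname{dist}(D,\mathcal F)\lesssim\big(\operatorname{dist}(D,\mathcal L)+\|D\Pi\|\big)^{2^{j+1-d}}. \tag{3}
$$

*Semialgebraic functions.* As $\delta\downarrow0$, a bounded semialgebraic function of $\delta$ converges, and a positive one is asymptotic to a positive multiple of a power of $\delta$ (Basu et al., 2006, Chapter 3).

## 3. APPROXIMATE REGULARIZATION AND ITS BIAS

Let $W=[w_1|\dots|w_N]\in\mathbb R^{d\times N}$ with $d\ge3$, and let $f(W)=\sum_if_i(w_i)$, where each $f_i$ is a convex polynomial of degree at most two. After scaling the losses, the problem is
$$
\min_W\ f(W)+2\|W\|_*. \tag{4}
$$
We assume throughout that its solution set $\mathcal S$ is nonempty and bounded. Constraining the columns to a sufficiently large ball then changes neither $\mathcal S$ nor the minimizers of (5) below.

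### 3.1 Approximations with a margin

With $\Psi(W,D)=f(W)+\operatorname{trace}(W^\top D^{-1}W)+\operatorname{trace}(D)$, consider
$$
\min_{W,\ D\succ0}\ \Psi(W,D)+\epsilon\operatorname{trace}(D^{-1}), \tag{5a}
$$
$$
\min_{W,\ D\succ\delta\mathrm I}\ \Psi(W,D)-\delta^2\log\det(D-\delta\mathrm I). \tag{5b}
$$
Eliminating $D$ in (5a) gives the regularizer $2\|[W|\sqrt\epsilon\,\mathrm I]\|_*$ of Mateos-Núñez and Cortés (2015). Both problems separate across agents that agree on $D$.

The objective of (4) grows at least linearly and is a lower bound for $\Psi$, and $f$ has an affine minorant. Hence $\Psi\ge c(\|W\|+\operatorname{trace}D)-C$ for some $c>0$. For small parameters, both problems in (5) therefore have uniformly bounded minimizers. These are unique, because the barriers are strictly convex and $\Psi$ is jointly convex and strictly convex in $W$. We denote their first components by $W_\epsilon$ and $W^{\log}_\delta$.

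Our lower bound applies to a much larger class.

**Definition 3.1. (Admissible pairs):** A pair $(W,D)$ is *admissible with margin* $\delta>0$ if
$$
D\succeq\delta\mathrm I,\qquad\nabla f(W)+2D^{-1}W=0,\qquad DWW^\top=WW^\top D.
$$

**Lemma 3.2. (Invariant approximations give admissible pairs):**

(i) Let $\psi:\mathbb S^d\to\mathbb R\cup\{\infty\}$ be invariant under orthogonal conjugation and infinite outside $\{D\succeq\delta\mathrm I\}$. Every local minimizer of $\Psi(W,D)+\psi(D)$ with finite value is admissible with margin $\delta$.

(ii) Let $\Omega$ be convex with $\delta^{-1}$-Lipschitz gradient, and let $\Omega(UWV)=\Omega(W)$ for all orthogonal $U,V$. If $W$ minimizes $f+2\Omega$ and $\nabla f(W)$ has rank $d$, then $W$ belongs to an admissible pair with margin $\delta$.

*Proof.* (i) Stationarity in $W$ is the second condition. Stationarity along $e^{t\Xi}De^{-t\Xi}$, for all skew-symmetric $\Xi$, is the third.

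(ii) Write $W=U[\operatorname{diag}(\varsigma)|0]V^\top$ with $\varsigma_j\ge0$. Invariance under the sign changes that fix $[\operatorname{diag}(\varsigma)|0]$ gives $\nabla\Omega(W)=U[\operatorname{diag}(y)|0]V^\top$. Negating $\varsigma_j$ negates $y_j$, so monotonicity and Lipschitz continuity of the gradient give $0\le y_j\le\varsigma_j/\delta$. The rank assumption gives $y_j>0$. Take $D=U\operatorname{diag}(\varsigma_j/y_j)U^\top$. ∎

### 3.2 Residual estimates

Fix $W^*\in\mathcal S$ and set
$$
Y^*=-\tfrac12\nabla f(W^*),\qquad D^*=\sqrt{W^*W^{*\top}},\qquad H^*=\mathrm I-Y^*Y^{*\top}.
$$
For some linear map $\mathcal A$,
$$
f(W)=f(W^*)-2\langle Y^*,W-W^*\rangle+\|\mathcal A(W-W^*)\|^2.
$$
Let $\mathcal M\subseteq\mathbb S^d$ be the orthogonal complement of $\{X\in\mathbb S^d:\mathcal A(XY^*)=0\}$. The objective gap in (4) equals $\|\mathcal A(W-W^*)\|^2+2(\|W\|_*-\langle Y^*,W\rangle)$. By (1), it follows that $\mathcal S=\{DY^*:D\in\mathcal F\}$, where $\mathcal F$ is the positive semidefinite part of
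$$
\mathcal L=\{D:\ D-D^*\perp\mathcal M,\ DH^*=0\}.
$$
The set $\mathcal F$ is bounded because $\operatorname{trace}D=\|DY^*\|_*$ on it.

Now consider pairs $(W,D)$ in a bounded set, with $D\succ0$ and $W=DY$ for $Y=-\frac12\nabla f(W)$. We use the following notation throughout:
$$
r=\mathcal A(W-W^*),\qquad\sigma=\|r\|,\qquad\Delta=Y-Y^*=-\mathcal A^*r,\qquad H=\mathrm I-YY^\top,
$$
$$
M=-(\Delta Y^{*\top}+Y^*\Delta^\top)=H-H^*+\Delta\Delta^\top\in\mathcal M. \tag{6}
$$
The matrices $\Delta$, $M$ and $H-H^*$ are $O(\sigma)$. The identity $(D-D^*)Y^*=W-W^*-D\Delta$ gives
$$
|\langle P,D-D^*\rangle|\lesssim\sigma\|P\|\ \ (P\in\mathcal M),\qquad\operatorname{dist}(W,\mathcal S)\lesssim\operatorname{dist}(D,\mathcal F)+\sigma. \tag{7}
$$
It also gives $\langle M,D-D^*\rangle=2\sigma^2+2\langle\Delta\Delta^\top,D\rangle$, and hence
$$
2\sigma^2+\langle M,D^*\rangle\le\langle H-H^*,D\rangle. \tag{8}
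$$
If $H\succeq0$, then $\langle M,D^*\rangle=\langle H+\Delta\Delta^\top,D^*\rangle\ge0$.

**Lemma 3.3. (Size of the residual):** Put $s=\epsilon^{1/3}$. At the minimizer of (5a),
$$
H=\epsilon D^{-2},\qquad\sigma+\|DH\|\lesssim s,\qquad\langle M,D^*\rangle\lesssim s^2,
$$
$$
\langle H-P,D\rangle\le2d\sqrt{\epsilon\|H-P\|}\quad\text{for all }P\succeq0. \tag{9}
$$
At the minimizer of (5b), $H=\delta^2(D-\delta\mathrm I)^{-1}$ and $\sigma+\|DH\|\lesssim\delta$.

*Proof.* The formulas for $H$ express stationarity in $D$. In (5a) we have $D=\sqrt\epsilon H^{-1/2}$, so concavity of $\operatorname{trace}\sqrt{\cdot}$ gives
$$
\langle H-P,D\rangle\le2\sqrt\epsilon\,(\operatorname{trace}\sqrt H-\operatorname{trace}\sqrt P).
$$
Weyl's inequality yields (9). With $P=H^*$, inequality (8) becomes $2\sigma^2+\langle M,D^*\rangle\lesssim\sqrt{\epsilon\sigma}$, which bounds both terms. Moreover, $DH=\sqrt{\epsilon H}=O(\sqrt\epsilon)$.

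In (5b), the right side of (8) is at most $d\delta^2+\delta\operatorname{trace}(H-H^*)\lesssim\delta^2+\delta\sigma$, and $DH=\delta^2\mathrm I+\delta H$. ∎

### 3.3 Critical instances

Call an instance *critical* if $H^*=0$ and, in some orthonormal basis of $\mathbb R^d$:

- $D^*=\lambda E_{dd}$ with $\lambda>0$;
- for each $k\le d$, some $P_k\in\mathcal M$ agrees with $E_{kk}$ on the principal block indexed by $\{k,\dots,d\}$.

We always use this basis for critical instances. Note that $P_1=E_{11}$ and $\mathcal F=\{D^*\}$.

**Lemma 3.4. (Reduction to critical instances):** If the instance is not critical, then $\operatorname{dist}(W,\mathcal S)\lesssim(\sigma+\|DH\|)^{2/q}$. If it is critical, the quantities $R_k=\sigma+\sum_{j\le k}\|De_j\|$, with $R_0=\sigma$, satisfy
$$
D_{kk}\lesssim R_{k-1},\qquad R_k\lesssim\sqrt{R_{k-1}}\quad(1\le k<d),\qquad\|D-D^*\|\lesssim R_{d-1}. \tag{10}
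$$

*Proof.* Both $\|DH^*\|$ and $\operatorname{dist}(D,\mathcal L)$ are $O(\sigma+\|DH\|)$. If $H^*\ne0$, apply (3) to a line in the range of $H^*$, and then (7). If $H^*=0$ and facial reduction takes at most $d-2$ steps, apply (2).

Otherwise $\mathcal F\ne\{0\}$ and each of the $d-1$ steps removes exactly one dimension. This provides the basis and $P_1,\dots,P_{d-1}$, and places $\mathcal F$ on the ray through $E_{dd}$. Boundedness of $\mathcal F$ implies $E_{dd}\not\perp\mathcal M$, which provides $P_d$. So the instance is critical.

For (10), apply (7) to each $P_k$ and use $\|De_k\|^2\le\|D\|D_{kk}$. ∎

## 4. UPPER BOUNDS ON THE BIAS

Used directly, (10) gives a bias of order $\sigma^{1/q}$. The inverse barrier improves the first step of this chain, and the logarithmic barrier removes the last.

### 4.1 The inverse barrier

For a critical instance, the *middle block* of a matrix is its principal block indexed by $\{2,\dots,d-1\}$. We distinguish whether the following condition holds.

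**(N)** No matrix in $\mathcal M$ has a zero last column and a nonzero positive semidefinite middle block.

**Theorem 4.1. (Bias of the inverse barrier):** Under the assumptions of Section 3, as $\epsilon\to0$,
$$
\operatorname{dist}(W_\epsilon,\mathcal S)\lesssim\epsilon^{1/(3(q-1))}.
$$
For a critical instance satisfying (N), we also have $\sigma\asymp s$ and $R_1^2\lesssim s^{q/(q-1)}$.

*Proof.* Since $2/q\ge1/(q-1)$, Lemmas 3.3 and 3.4 let us assume that the instance is critical. Put $\rho=\|D-D^*\|$. By (7), it suffices to show $\rho\lesssim s^{1/(q-1)}$.

Suppose a matrix $P$ violates (N). We have $\langle P,D\rangle=O(s)$, $D_{11}\lesssim s$, and $|D_{1j}|\lesssim\sqrt{s\rho}$ for $1<j<d$. An eigenvector of the middle block of $P$ with positive eigenvalue therefore gives a fixed unit vector $v\perp e_1,e_d$ with
$$
\|Dv\|^2\lesssim v^\top Dv\lesssim s+\sqrt{s\rho}.
$$
Applying (3) to $\operatorname{span}(e_1,v)$ yields $\rho^q\lesssim s^2+s\rho$, which suffices.

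Suppose now that (N) holds. By (6), $0\preceq H\preceq M$ and $\|M\|\lesssim s$, so
$$
\|Me_d\|\lesssim m:=\sqrt{sH_{dd}}+s^2.
$$
Consider the linear space of pairs (middle block, last column) of matrices in $\mathcal M$. Its unit vectors with positive semidefinite first component form a compact set on which, by (N), the second component never vanishes. Thus the middle block of $M$ is $O(m)$. Positive semidefiniteness now gives
$$
\|M-M_{11}E_{11}\|\lesssim\sqrt{sm},\qquad\epsilon(D^{-1})_{jj}\le\sqrt{\epsilon H_{jj}}\lesssim s\sqrt{sm}\quad(j>1).
$$

Let $\kappa=(D^{-1})_{11}$. We evaluate $\langle H,D-D^*\rangle$ first from $HD=\epsilon D^{-1}$, and then from (6) and (7) with $P=M-M_{11}E_{11}$:
$$
\begin{aligned}
\langle H,D-D^*\rangle&=\epsilon\kappa-\lambda H_{dd}+O(s\sqrt{sm}),\\
\langle H,D-D^*\rangle&=M_{11}D_{11}+O(s\sqrt{sm}+s^2\rho).
\end{aligned}
$$
Since $M_{11}\ge H_{11}\ge\epsilon\kappa^2$, subtraction gives
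$$
\lambda H_{dd}+\epsilon\kappa^2(D_{11}-1/\kappa)\lesssim s^2\rho+s^{7/4}H_{dd}^{1/4}+s^{5/2}.
$$
Young's inequality absorbs the term containing $H_{dd}^{1/4}$ at a cost $O(s^{7/3})$. Also $1/\kappa\le D_{11}\lesssim s$, so $\epsilon\kappa^2\gtrsim s$. It follows that $\sigma\gtrsim M_{11}\gtrsim s$ and that $D_{11}-1/\kappa\lesssim s\rho+s^{4/3}$.

The matrix $D-E_{11}/\kappa$ is positive semidefinite and bounded. Hence
$$
R_1^2\lesssim D_{11}-1/\kappa+s^2\lesssim s\rho+s^{4/3}.
$$
By (10), $\rho^q\lesssim R_1^2$. Because $q\ge4$ implies $q/(q-1)\le4/3$, we conclude that $\rho\lesssim s^{1/(q-1)}$ and $R_1^2\lesssim s^{q/(q-1)}$. ∎

### 4.2 The shifted logarithmic barrier

We rescale the path by powers of its parameter, a standard device for interior-point paths (Preiß and Stoer, 2004). We then show that slow convergence forces the rescaled limit to have a sign symmetry, which cancels the largest error term.

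**Theorem 4.2. (Bias of the shifted log-determinant):** Under the assumptions of Section 3, $\operatorname{dist}(W^{\log}_\delta,\mathcal S)\lesssim\delta^{2/q}$ as $\delta\to0$.

*Proof.* Again we may assume that the instance is critical. Let $X=D-\delta\mathrm I=\delta^2H^{-1}$. By (10), $R_{d-2}\lesssim\delta^{2/q}$ and $R_{d-1}\lesssim R_{d-2}+|X_{d-1,d}|$. It remains to prove
$$
|X_{d-1,d}|\lesssim\delta^{2/q}. \tag{11}
$$

*Step 1: orders of the diagonal entries.* The optimality conditions make $X$ a semialgebraic function of $\delta$, so $X_{kk}\asymp\delta^{2\omega_k}$ for some numbers $\omega_k$. We have $\omega_d=0$. We also have $\omega_1=\frac12$, because $D_{11}\lesssim\delta$ and $\|H\|\lesssim\delta$. By (10),
$$
\omega_k\ge\tfrac12\min_{j<k}\omega_j\qquad(1<k<d),
$$
so $\omega_k\ge2^{-k}$ for $k<d$. If $\omega_k\ge2^{1-k}$ for some $k<d$, the same recursion gives $\omega_{d-1}\ge2^{2-d}$, and (11) follows from $X\succeq0$. We may therefore assume
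$$
2^{-k}\le\omega_k<2^{1-k}\qquad(1\le k<d). \tag{12}
$$
In particular, the $\omega_k$ are strictly decreasing. Put $\tau=\delta^{\omega_{d-1}}\le\delta^{1/q}$.

*Step 2: rescaling.* Let $T_\theta=\operatorname{diag}(\theta^{\omega_k})$ and $\tilde X=T_\delta^{-1}XT_\delta^{-1}$. Then $\tilde X$ converges to some $X^0\succeq0$ with positive diagonal.

Give position $(i,j)$ the degree $\omega_i+\omega_j\in[0,1]$. Only $(1,1)$ has degree $1$, and only $(d,d)$ has degree $0$. By Gaussian elimination, choose a basis $B_1,B_2,\dots$ of $\mathcal M$ whose lowest-degree parts $B_i^0$ are linearly independent, with $B_1=E_{11}$ and $B_2=P_d$. Let $\nu_i$ be the degree of $B_i^0$, and let $\mathcal M^0=\operatorname{span}\{B_i^0\}$. Then
$$
B_i(\delta):=\delta^{-\nu_i}T_\delta B_iT_\delta\to B_i^0,\qquad B_2(\delta)=E_{dd}+O(\tau).
$$
For $i\ge3$ we have $0<\nu_i<1$, hence $\langle B_i,D^*\rangle=0$. By (7),
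$$
\langle B_i(\delta),\tilde X\rangle=O(\delta^{1-\nu_i})\qquad(i\ge3). \tag{13}
$$
Furthermore, $\tilde X^{-1}=\delta^{-2}T_\delta(M-\Delta\Delta^\top)T_\delta$. The matrix $\delta^{-2}T_\delta\Delta\Delta^\top T_\delta$ is within $O(\tau)$ of a bounded multiple of $E_{dd}$. Therefore
$$
\operatorname{dist}\big(\tilde X^{-1},\operatorname{span}\{B_i(\delta)\}\big)\lesssim\tau. \tag{14}
$$

*Step 3: the limit is nonsingular.* By (13), $X^0$ is orthogonal to $B_i^0$ for $i\ge3$. By homogeneity, so is every $T_\theta X^0T_\theta$. Let $S$ be the sum of these matrices over $\theta=1,2,4,\dots,2^{d-1}$.

If $z^\top Sz=0$, then $\sum_k\theta^{\omega_k}z_kX^0e_k=0$ for these $d$ values of $\theta$. This Vandermonde system forces $z=0$, so $S\succ0$. Replacing $S$ by a positive multiple of some $T_\theta ST_\theta$, we can match the entries $(1,1)$ and $(d,d)$ of $X^0$. Then $S-X^0\perp\mathcal M^0$.

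If $X^0$ were singular, a limit point $P$ of $\tilde X^{-1}/\|\tilde X^{-1}\|$ would be nonzero, positive semidefinite and orthogonal to $X^0$. By (14) it would lie in $\mathcal M^0$, giving the contradiction $\langle P,S\rangle=0$. Thus $X^0\succ0$, and (14) gives $(X^0)^{-1}\in\mathcal M^0$.

*Step 4: the orders are integer multiples of $\omega_{d-1}$.* Fix $1<k<d$. Since $(X^0)^{-1}$ has a positive diagonal, some $B_l^0$ with $l\ge3$ has a nonzero $(k,k)$ entry. Being orthogonal to $X^0$, it has another nonzero entry of the same degree. Thus $2\omega_k=\omega_i+\omega_j$ for some $i<k<j$.

By (12), $\omega_i\le2\omega_k<2^{2-k}$, which forces $i=k-1$. Downward induction on $k$ in the relation $\omega_{k-1}=2\omega_k-\omega_j$ shows that $\omega_k=n_k\omega_{d-1}$ for integers $n_k$, with $n_{d-1}=1$ and $n_d=0$.

*Step 5: symmetry.* Distinct degrees now differ by at least $\omega_{d-1}$. Hence $B_i(\delta)=B_i^0+O(\tau)$, and (13) and (14) become
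$$
\langle B_i^0,\tilde X\rangle=O(\tau)\quad(i\ge3),\qquad\operatorname{dist}(\tilde X^{-1},\mathcal M^0)\lesssim\tau.
$$
Conjugation by $J=\operatorname{diag}((-1)^{n_k})$ fixes $B_1^0$ and $B_2^0$, and sends every other $B_i^0$ to $\pm B_i^0$. Put $X'=J\tilde XJ$ and $E=\tilde X-X'$. Then $E$ is within $O(\tau)$ of $(\mathcal M^0)^\perp$, while $X'^{-1}-\tilde X^{-1}=X'^{-1}E\tilde X^{-1}$ is within $O(\tau)$ of $\mathcal M^0$. Since $\tilde X$ and its inverse are bounded,
$$
\|E\|^2\lesssim\langle E,X'^{-1}E\tilde X^{-1}\rangle\lesssim\tau\|E\|.
$$
Finally, $E_{d-1,d}=2X_{d-1,d}/\tau$. So $|X_{d-1,d}|\lesssim\tau^2\le\delta^{2/q}$, which is (11). ∎

## 5. LOWER BOUNDS FOR ALL INVARIANT APPROXIMATIONS

One instance shows that Theorem 4.1 is sharp and that no invariant approximation improves on Theorem 4.2. The idea is to make the second-order term $\Delta\Delta^\top$ in (6) act with a definite sign on the last link of a squaring chain. Every link must then move to balance it.

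**Theorem 5.1. (The price of a margin):** For all $d\ge3$ and $N\ge2d$, there are convex quadratic losses for which (4) has a unique solution $W^*$, of rank one, and a constant $c>0$ with the following properties.

(i) Every admissible pair with margin $\delta\in(0,1]$ satisfies $\|W-W^*\|\ge c\,\delta^{2/q}$. So does every minimizer of $f+2\Omega$, for every convex $\Omega$ with $\delta^{-1}$-Lipschitz gradient that is invariant under left and right orthogonal transformations.

(ii) For all sufficiently small $\epsilon$, $\|W_\epsilon-W^*\|\ge c\,\epsilon^{1/(3(q-1))}$.

### 5.1 The instance

Given a basis $x_1,\dots,x_d$ of $\mathbb R^d$, define
$$
\ell_k=x_d+\tfrac12\sum_{j<k}x_j,\qquad F_0=x_d\circ x_d,\qquad F_k=\ell_k\circ\ell_k-x_k\circ x_k\quad(1\le k<d).
$$
The $F_k$ are linearly independent. Their span also has the basis $Q_k=F_{k-1}-F_k$ for $1\le k<d$, together with $Q_d=F_0$. Explicitly,
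$$
Q_1=x_1\circ x_1,\qquad Q_{k+1}=x_{k+1}\circ x_{k+1}-x_k\circ(\ell_k+\tfrac54x_k)\quad(1\le k\le d-2). \tag{15}
$$

A positive semidefinite matrix orthogonal to all the $Q_k$ annihilates $x_1,\dots,x_d$ in turn, so it is zero. By separation, their span contains a matrix $G\succ0$. Replacing each $x_k$ by $G^{-1/2}x_k$, we may assume that **the span contains $\mathrm I$**.

Define $a_i$ with the plus sign and $b_i$ with the minus sign in
$$
\tfrac12\ell_i+x_i\pm x_{i+1}\quad(1\le i\le d-2),\qquad\ell_{d-1}\pm x_{d-1}\quad(i=d-1),
$$
and set $a_d=b_d=x_d$. Expansion gives a third basis of the same span:
$$
a_i\circ b_i=F_{i+1}-\tfrac34F_i\quad(i\le d-2),\qquad a_{d-1}\circ b_{d-1}=F_{d-1},\qquad a_d\circ b_d=F_0. \tag{16}
$$

For $i\le d$ let $y_i=\vartheta b_i$, with $\vartheta>0$ so small that $\sum_{i\le d}y_iy_i^\top\preceq\mathrm I$. Since $N\ge2d$, these vectors extend to a matrix $Y^*=[y_1|\dots|y_N]$ with $Y^*Y^{*\top}=\mathrm I$. Set $a_i=0$ for $i>d$. Let $z$ be orthogonal to $x_1,\dots,x_{d-1}$ with $x_d^\top z=1$, and put
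$$
D^*=zz^\top,\qquad f_i(w)=\big(a_i^\top(w-D^*y_i)\big)^2-2y_i^\top w.
$$

By (1), $W^*=D^*Y^*$ solves (4). We have $H^*=0$ and $\mathcal M=\operatorname{span}\{Q_k\}$. With $r_i=a_i^\top(w_i-D^*y_i)$,
$$
M=2\vartheta\sum_{i\le d}r_i\,a_i\circ b_i,\qquad\Delta\Delta^\top=\sum_{i\le d}r_i^2\,a_ia_i^\top,\qquad\|M\|\asymp\sigma. \tag{17}
$$

By (15), the instance is critical in the Gram–Schmidt basis of $x_1,\dots,x_d$. In particular, $W^*$ is the only solution. Condition (N) holds too. Indeed, $Q_{k+1}z=-\frac12x_k$ for $k\le d-2$ and $Q_dz=x_d$, so the only matrices in $\mathcal M$ that annihilate $z$ are the multiples of $Q_1$.

### 5.2 The balance inequality

**Lemma 5.2. (Every link must move):** For this instance, every admissible pair with $\rho:=\|W-W^*\|$ sufficiently small has $D=D^*+O(\rho)$ and
$$
\sigma\lesssim\rho\,R_1^{\,2-4/q}. \tag{18}
$$
The threshold on $\rho$ and the constants do not depend on the margin.

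*Proof.* We have $\sigma\lesssim\rho$ and $Y=Y^*+O(\rho)$, so $D=WY^\top(YY^\top)^{-1}=D^*+O(\rho)$. Thus Section 3.2 and (10) apply. Since $WW^\top=DYY^\top D$, the matrix $D$ commutes with $H$.

The largest eigenvalue of $D$ is simple and bounded away from zero. Its eigenvector $u$, normalized by $x_d^\top u=1$, satisfies $u=z+O(\rho)$ and $Hu=\eta u$ for some $\eta=O(\sigma)$. For $k<d$, the coordinates $\pi_k=x_k^\top u$ obey
$$
|\pi_k|\lesssim\rho,\qquad|\pi_k|\lesssim\|Dx_k\|\lesssim R_k. \tag{19}
$$

Because $\mathrm I\in\mathcal M$, we can write $M-\eta\mathrm I=\sum_k\beta_kQ_k$ with $\beta_k=O(\sigma)$. By (6),
$$
\sum_k\beta_kQ_ku=\Delta\Delta^\top u.
$$
Expand both sides in the basis $x_1,\dots,x_d$, using (15) and (17). The coefficients of $x_j$ for $j\le d-2$, of $x_{d-1}$, and of $x_d$ give, respectively,
$$
\beta_j\pi_j-\big(\tfrac12+O(\rho)\big)\beta_{j+1}-\tfrac14\sum_{k=j+1}^{d-2}\beta_{k+1}\pi_k=O(\sigma^2), \tag{20}
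$$
$$
\beta_{d-1}\pi_{d-1}=\big(\tfrac12+O(\rho)\big)r_{d-2}^2+\big(1+O(\rho)\big)r_{d-1}^2, \tag{21}
$$
and $\beta_d=O(\rho\sigma)$.

Downward induction in (20) shows that
$$
|\beta_{j+1}|\lesssim|\beta_j\pi_j|+\sigma^2\qquad(1\le j\le d-2). \tag{22}
$$
For $j=d-2$ the sum in (20) is empty. For smaller $j$, the cases already proved bound it by a constant times $\rho(|\beta_{j+1}|+\sigma^2)$, which can be absorbed. In particular, $\beta_k=O(\rho\sigma)$ for all $k\ge2$. So $M$ is within $O(\rho\sigma)$ of the plane $\operatorname{span}(\mathrm I,Q_1)$.

We claim that no nonzero matrix in this plane has both coordinates $d-2$ and $d-1$ equal to zero in the basis (16). Neither $Q_1$ nor the other basis elements involve $x_{d-1}$, so they have a common null vector. Hence the coefficient of $\mathrm I$ would have to vanish. Next, the linear functional given by $F_0\mapsto0$ and $F_i\mapsto(3/4)^i$ for $i\ge1$ vanishes on those basis elements but not on $Q_1=F_0-F_1$. This proves the claim.

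For small $\rho$, the claim and (17) give $r_{d-2}^2+r_{d-1}^2\gtrsim\sigma^2$. Combining this with (21) and (22),
$$
\sigma^2\lesssim|\beta_{d-1}\pi_{d-1}|\lesssim\sigma\prod_{k=1}^{d-1}|\pi_k|+\rho\sigma^2.
$$
Absorb the last term and use (19) and (10) to obtain
$$
\sigma\lesssim\rho\prod_{k=1}^{d-2}R_k\lesssim\rho\prod_{k=1}^{d-2}R_1^{2^{1-k}}=\rho\,R_1^{\,2-4/q}.\qquad∎
$$

*Proof of Theorem 5.1.* By decreasing $c$, it suffices to treat small $\rho$. Then $\nabla f(W)$ has rank $d$, and Lemma 3.2 reduces the second claim in (i) to the first.

By (10), $\delta\le D_{11}\lesssim\sigma$ and $R_1^2\lesssim\sigma$. So (18) gives $\rho\gtrsim\sigma^{2/q}\gtrsim\delta^{2/q}$, proving (i).

For (ii), the minimizer of (5a) is admissible. With $t=s^{1/(q-1)}$, Theorem 4.1 gives $\sigma\asymp t^{q-1}$ and $R_1^2\lesssim t^q$. Now (18) reads $t^{q-1}\lesssim\rho\,t^{q-2}$, so $\rho\gtrsim t$. ∎

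## 6. MATRIX COMPLETION EXAMPLE

The losses of Section 5 contain linear terms, and we did not track how the constants depend on $d$. For the inverse barrier, both limitations can be removed at the cost of three features.

**Theorem 6.1. (Bias in one unobserved entry):** There are absolute constants $c,C>0$ such that, for each $d=7,11,15,\dots$, there is a $d\times d$ completion loss $f(W)=\sum_{(i,j)\in\Upsilon}(W_{ij}-Z_{ij})^2$ with the following properties. The data are integers in $[-1,4]$. Problem (4) has a unique solution $W^*$, of rank three. At some unobserved position $(i,j)$,
$$
(W_\epsilon-W^*)_{ij}\ge c\,\epsilon^{1/(3(2^{d-4}-1))}\qquad\text{for all }0<\epsilon\le d^{-C}.
$$
In this range, an error below $c/2$ therefore requires $\log_2(1/\epsilon)>3(2^{d-4}-1)$.

*Proof.* Let $K=d-4$, so that $K\equiv3\pmod 4$. Use the indices $\mathsf a,\mathsf b,0,1,\dots,K,\star$. In $\mathbb R^3$, put $u_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2,0)$ and
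$$
g_{\mathsf a}=u_0,\qquad g_{\mathsf b}=u_1,\qquad g_k=u_k+u_{k-1}+e_3,\qquad g_\star=g_K+g_{\mathsf b}.
$$
Let $G$ have these vectors as rows, and set $D^*=GG^\top$ and $Z=D^*+\mathrm I$. Let $\alpha(k)$ be $\mathsf a$ for even $k$ and $\mathsf b$ for odd $k$, so that $g_{\alpha(k)}=\pm u_k$. Consider the graph with edges
$$
\{\mathsf a,\mathsf b\},\quad\{0,\mathsf b\},\quad\{\star,K\},\quad\{\star,\mathsf b\},\quad\{k,\alpha(k)\}\ (0\le k\le K),\quad\{k-1,k\}\ (1\le k\le K).
$$
Order the indices with $0,K,\mathsf b$ first, in that order. Observe the diagonal and the upper-triangular position of each edge. The position $(0,K)$ is unobserved.

*Step 1: the solution.* By (1), $W^*=D^*$ solves (4) with $Y^*=\mathrm I$. The space $\mathcal M$ consists of the symmetric matrices supported on the diagonal and the edges.

Let $p_i$ be Gram vectors of a matrix in $\mathcal F$. The triangle $\{\mathsf a,\mathsf b,0\}$ lets us assume that $p_i=g_i$ on these three indices. Suppose $p_{k-1}=g_{k-1}$. Then $g_k=g_{k-1}+2u_k$ is a combination of $p_{k-1}$ and $p_{\alpha(k)}$, so the prescribed entries give $p_k^\top g_k=\|g_k\|^2=\|p_k\|^2$. Hence $p_k=g_k$. Likewise $p_\star=g_\star$, and the solution is unique.

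From now on, hidden constants are bounded by fixed powers of $d$, and $s=\epsilon^{1/3}$ is below a sufficiently small fixed negative power of $d$. The estimates for (5a) in Lemma 3.3 and the first estimate in (7) hold with such constants. This is because $\mathcal A$ is a coordinate projection and comparison with $W=0$ gives $\operatorname{trace}D=O(d)$.

*Step 2: the structure of $M$.* Let $\mathbf e_i$ be the coordinate vectors for our index set, and put
$$
v=\mathbf e_1-\mathbf e_0-2\mathbf e_{\mathsf b},\qquad v'=\mathbf e_\star-\mathbf e_K-\mathbf e_{\mathsf b}.
$$
Both lie in $\ker D^*$ and are supported on triangles. Define
$$
h=-M_{01},\qquad h'=-M_{K\star},\qquad M^0=hvv^\top+h'v'v'^\top,\qquad M'=M-M^0\in\mathcal M.
$$
Then $M'_{01}=M'_{K\star}=0$. Since $M\succeq0$,
$$
\|M'G\|^2=\|MG\|^2\le\|M\|\langle M,D^*\rangle\lesssim s^3.
$$

For $1\le k<K$, the vector $e_3-u_{k-1}$ is orthogonal to $g_{k-1}$, $g_k$ and $g_{\alpha(k)}$, and has inner product $2$ with $g_{k+1}$. Testing row $k$ of $M'G$ against it gives $M'_{k,k+1}=O(s^{3/2})$. In each of the rows $0,\dots,K,\star$, the remaining entries multiply linearly independent vectors from a fixed finite set, so they are also $O(s^{3/2})$. The same argument then applies to rows $\mathsf a$ and $\mathsf b$. Thus
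$$
\|M-M^0\|+\|H-M^0\|\lesssim s^{3/2}. \tag{23}
$$

By (7), $v^\top Dv$ and $v'^\top Dv'$ are $O(s)$. Every unit vector $p\in\operatorname{span}(v,v')$ therefore satisfies $p^\top Hp\ge\epsilon/(p^\top Dp)^2\gtrsim s$. Taking $p\perp v'$ and then $p\perp v$, and using (23), gives $h,h'\asymp s$. In particular, $M^0\succeq0$.

The matrix $\Delta$ is upper triangular and $\Delta+\Delta^\top=-M$. Up to $O(s^{3/2})$, each of its columns other than $\mathsf b$ is supported on one of the two triangles. Column $\mathsf b$ is supported on $\{0,K,\mathsf b\}$, with entries $-2h$ and $-h'$ in rows $0$ and $K$, up to the same error. Consequently, off the diagonal and the edges, $\Delta\Delta^\top$ is $O(s^{5/2})$ except for
$$
(\Delta\Delta^\top)_{0K}=(\Delta\Delta^\top)_{K0}=2hh'+O(s^{5/2}). \tag{24}
$$

*Step 3: a comparison matrix.* Let $\zeta(\xi)=\sqrt{1+2\xi-\xi^2}$. On $[0,1]$ we have $1+\xi-\xi^2\le\zeta(\xi)\le1+\xi$. Given $t\in[0,1]$, set $\xi_K=t$ and successively choose $\xi_{k-1}\in[0,\xi_k^2]$ with
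$$
\xi_{k-1}-\xi_k+\zeta(\xi_{k-1})\zeta(\xi_k)=1.
$$
This is possible because the left side is at most $1$ at $\xi_{k-1}=0$ and at least $1$ at $\xi_{k-1}=\xi_k^2$. Note that $\xi_0\le t^{2^K}$.

Let $\hat D$ be the Gram matrix of $g_{\mathsf a}$, $g_{\mathsf b}$ and
$$
\hat g_k=u_k+(1-\xi_k)u_{k-1}+\zeta(\xi_k)e_3,\qquad\hat g_\star=\hat g_K+g_{\mathsf b}.
$$
Then $\|\hat g_k\|^2=3$ and $\hat g_k^\top u_k=\hat g_k^\top\hat g_{k-1}=1$. So $\hat D$ agrees with $D^*$ on the diagonal and the edges, apart from a difference $\xi_0$ on $\{0,\mathsf b\}$. Moreover,
$$
D^*_{0K}=1,\qquad\hat D_{0K}=t-\xi_0+\zeta(\xi_0)\zeta(t)\ge1+t-t^{2^K}. \tag{25}
$$

*Step 4: conclusion.* Using (6), $\langle H,\hat D\rangle\ge0$ and $M^0D^*=0$, we get
$$
\begin{aligned}
\langle\Delta\Delta^\top,\hat D-D\rangle&\le\langle M,\hat D-D^*\rangle-\langle M',D-D^*\rangle+\langle H-M^0,D\rangle\\
&\lesssim st^{2^K}+s^{5/2}+s^{9/4},
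\end{aligned}
$$
where the last two terms come from (7), (9) and (23). On the diagonal and the edges, $\hat D-D=O(s+t^{2^K})$. By (24), the left side therefore equals
$$
4hh'(\hat D-D)_{0K}+O(s^{5/2}+s^2t^{2^K}).
$$
Divide by $hh'\asymp s^2$, and use (25) and $W_\epsilon=D+O(s)$. For some $\Lambda\ge1$ bounded by a fixed power of $d$,
$$
(W_\epsilon-W^*)_{0K}\ge t-\Lambda\big(t^{2^K}/s+s^{1/4}\big).
$$

Choose $t=(s/(4\Lambda))^{1/(2^K-1)}$. Then $\Lambda t^{2^K}/s=t/4$, and $(4\Lambda)^{-1/(2^K-1)}$ is bounded below by an absolute positive constant. Since $2^K-1\ge7$, we also have $\Lambda s^{1/4}\le t/4$ once $\epsilon\le d^{-C}$ with $C$ large enough. The error is then at least $t/2$. ∎

## 7. CONCLUSIONS

For unconstrained convex quadratic losses with a bounded solution set, $d\ge3$ and $N\ge2d$, we have found the worst-case bias exponent of the inverse barrier and the optimal exponent among orthogonally invariant approximations. With eight features, the number in the simulation of Mateos-Núñez and Cortés (2015), the two orders are $\delta^{2/381}$ and $\delta^{1/64}$. The log-determinant barrier that they suggest is optimal once it is shifted by the margin and suitably weighted, but the exponential dependence on $d$ cannot be removed.

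These are worst-case statements, and the examples are deliberately degenerate. We have not determined the exact exponents for the subclasses of least-squares or completion losses, nor treated active constraints or the squared nuclear norm.

## REFERENCES

Argyriou, A., Evgeniou, T., and Pontil, M. (2008). Convex multi-task feature learning. *Machine Learning*, 73(3), 243–272.

Basu, S. and Mohammad-Nezhad, A. (2022). On the central path of semidefinite optimization: degree and worst-case convergence rate. *SIAM Journal on Applied Algebra and Geometry*, 6(2). arXiv:2105.06630.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Connelly, R. and Gortler, S.J. (2015). Iterative universal rigidity. *Discrete & Computational Geometry*, 53(4).

de Klerk, E. (2002). *Aspects of Semidefinite Programming*. Kluwer.

Kümmerle, C., Masak, T., and Stöger, D. (2026). Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.

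Mateos-Núñez, D. and Cortés, J. (2015). Distributed optimization for multi-task learning via nuclear-norm approximation. *IFAC-PapersOnLine*, 48(22).

Mohammad-Nezhad, A. and Terlaky, T. (2020). On the identification of the optimal partition for semidefinite optimization. *INFOR*, 58(2).

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 127–152.

Preiß, M. and Stoer, J. (2004). Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. *Mathematical Programming*, 99(3).

Sremac, S., Woerdeman, H.J., and Wolkowicz, H. (2021). Error bounds and singularity degree in semidefinite programming. *SIAM Journal on Optimization*, 31(1). arXiv:1908.04357.

Sturm, J.F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4), 1228–1248.

Tanigawa, S. (2017). Singularity degree of the positive semidefinite matrix completion problem. *SIAM Journal on Optimization*, 27(2). arXiv:1603.09586.

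Wang, H., Zhang, Y., and Xu, Y. (2026). Smoothing bias and direction recovery at boundary minima of the nuclear norm along matrix lines. arXiv:2611.22963.

Zhou, Z. and So, A.M.-C. (2017). A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming*, 165(2). arXiv:1512.03518.
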